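# Logarithmic Overheads Are Necessary for Learning Arbitrary Lindbladians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Yu learn all Pauli coefficients of an $n$-qubit Lindbladian of strength at most $\Lambda$, to error $\varepsilon$, with $\widetilde O(\Lambda^2/\varepsilon^2)$ experiments and $\widetilde O(\Lambda/\varepsilon^2)$ total evolution time. We determine how far these costs can be lowered. Let $\varepsilon/\Lambda$ be small and put $L=\log(\Lambda/\varepsilon)$. For protocols that keep no quantum memory between experiments, and for $n\ge CL$, the optimal costs are $\Theta(\Lambda^2L^3/\varepsilon^2)$ experiments and $\Theta(\Lambda L^2/\varepsilon^2)$ time. The lower bounds allow adaptivity and ancillas, and one ancilla-free algorithm attains both.

For sufficiently many qubits, part of the overhead survives arbitrary quantum memory and control between calls to the evolution. Estimating one Hamiltonian coefficient then takes $\Theta(\Lambda^2L/\varepsilon^2)$ calls. If every call must last at least $\tau/\Lambda$, for a fixed $\tau>0$, the optimal number becomes $(\Lambda/\varepsilon)^2\exp(\Theta(\sqrt{\tau L}))$, with or without memory. Thus constant time resolution rules out any polylogarithmic overhead. The hard instances are dense and nonlocal.

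## 1 Introduction

A time-independent Markovian system of $n$ qubits evolves by the channels $e^{t\mathcal L}$, where

$$\mathcal L(\rho)=-i\sum_{a\ne0}h_a[P_a,\rho]+\sum_{a,b\ne0}\gamma_{ab}\Big(P_a\rho P_b-\tfrac12\{P_bP_a,\rho\}\Big)$$

and the $P_a$ are Pauli operators. Chen and Yu [CY26] showed that the single promise $\|\mathcal L^\dagger\|_{\infty\to\infty}\le\Lambda$ makes these coefficients efficiently learnable. Their costs are within polylogarithmic factors of the standard quantum limit, which is $\Lambda^2/\varepsilon^2$ experiments and $\Lambda/\varepsilon^2$ time.

Their algorithm estimates entries of $e^{t\mathcal L}$ at several times and differentiates numerically at zero. Differentiation amplifies noise, and its shortest sampling time shrinks with $\varepsilon$. Both features look avoidable. The single channel $e^{\mathcal L/(2\Lambda)}$ determines $\mathcal L$ through a well-conditioned matrix logarithm. For fixed $n$, tomography of this channel reaches the standard quantum limit, with a constant depending on $n$.

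<p align="center"><i>Must a learner of large systems pay the price of numerical differentiation?</i></p>

We show that it must, and we compute the price.

### 1.1 Results

**Access models.** A *call* applies $e^{t\mathcal L}$ once. The duration $t$ is classical and may depend on earlier measurement outcomes.

- A *memoryless* protocol repeatedly prepares a state, makes one call, and measures everything. It may use ancillas and adapt classically. This covers the experiments of [CY26].
- A *coherent* protocol may also keep quantum memory and apply arbitrary channels between calls.

We write $N$ and $T$ for the worst-case number of calls and the worst-case total duration.

**Problem 1.** Given $\Lambda$, $\varepsilon$, and calls to a Lindbladian with $\|\mathcal L^\dagger\|_{\infty\to\infty}\le\Lambda$, solve one of the following tasks with probability at least $2/3$.

- *Full learning:* estimate all $h_a$ and $\gamma_{ab}$ to error $\varepsilon$.
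- *Single-coefficient learning:* estimate one specified $h_a$ to error $\varepsilon$.

Throughout, $L=\log(\Lambda/\varepsilon)$, the ratio $\varepsilon/\Lambda$ is below a small absolute constant, and $C$ denotes a large absolute constant.

**Theorem 1 (Memoryless protocols).** *Let $n\ge CL$. The optimal costs of full learning by memoryless protocols are*

$$N=\Theta(\Lambda^2L^3/\varepsilon^2),\qquad T=\Theta(\Lambda L^2/\varepsilon^2).$$

*For single-coefficient learning they are $N=\Theta(\Lambda^2L^2/\varepsilon^2)$ and $T=\Theta(\Lambda L/\varepsilon^2)$. For each task, one ancilla-free protocol attains both upper bounds, for every $n$.*

**Theorem 2 (Coherent protocols).** *For $n\ge n_0(\Lambda/\varepsilon)$, the optimal number of calls for single-coefficient learning by coherent protocols is*

$$N=\Theta(\Lambda^2L/\varepsilon^2).$$

*The upper bound holds for every $n$ and is attained with $T=O(\Lambda/\varepsilon^2)$.*

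**Theorem 3 (Limited time resolution).** *Suppose every call must last at least $\tau/\Lambda$, where $C(\log L)^2/L\le\tau\le L$. For $n\ge n_0(\Lambda/\varepsilon,\tau)$, the optimal number of calls is*

$$N=\frac{\Lambda^2}{\varepsilon^2}\exp\Big(\Theta\big(\sqrt{\tau L}\big)\Big)$$

*for both tasks and in both models.*

### 1.2 Related work

**Lower bounds for generator learning.** Arad et al. [ACG+26] proved $N=\Omega(\Lambda^2/\varepsilon^2)$ and $T=\Omega(\Lambda/\varepsilon^2)$ for a dissipative coefficient. Chen and Yu [CY26] proved the same bounds for a Hamiltonian coefficient. Lewis, Tang, and Wright [LTW26] obtained degree-dependent bounds for local generators by matching moments of random instances.

For closed systems without control, on sufficiently many qubits, Zhou and Gong [ZG26] found the optimal time $\Theta(\Lambda L/\varepsilon^2)$. By Theorem 1, allowing dissipation costs exactly one more factor of $L$.

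| Protocols | Task | $N\varepsilon^2/\Lambda^2$ | $T\varepsilon^2/\Lambda$ | Reference |
|---|---|---|---|---|
| Memoryless | Full | $O(L^6/\log^5L)$ | $O(L^6/\log^5L)$ | [CY26] |
| Coherent | Either | $\Omega(1)$ | $\Omega(1)$ | [ACG+26, CY26] |
| Memoryless | Full, closed systems | — | $\Theta(L)$ | [ZG26] |
| Memoryless | Full | $\Theta(L^3)$ | $\Theta(L^2)$ | Theorem 1 |
| Memoryless | Single | $\Theta(L^2)$ | $\Theta(L)$ | Theorem 1 |
| Coherent | Single | $\Theta(L)$ | $O(1)$ | Theorem 2 |
| Either, $t\ge\tau/\Lambda$ | Either | $\exp(\Theta(\sqrt{\tau L}))$ | — | Theorem 3 |

*Table 1. Overheads above the standard quantum limit for large $n$. The first row comes from tracking the logarithms in the proof of [CY26].*

**Time resolution.** Ivashkov et al. [IRG+26] proved that support recovery by single-copy measurements can be exponentially hard when the shortest duration exceeds the natural time scale by a power of the sparsity. Theorem 3 applies at and below the natural scale, and it allows quantum memory.

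Structure changes the picture. Local Lindbladians with a known dictionary of bounded overlap can be learned from one evolution time [SZYW26]. Sufficiently sparse Hamiltonians can be learned at the Heisenberg limit without short calls [SLO26].

**Techniques.** Our memoryless algorithm uses the probes and the support argument of [CY26], with a different differentiation rule. The coherent algorithm uses repeated error detection, in the spirit of [RIG+26].

Hiding a functional in an oscillating mixture is a classical statistical device [LNS99]. Optimizing Stinespring representations is standard in quantum metrology [FI08], and we accumulate overlaps as in [CY26]. Our Fock-space model draws on free probability [NS06] and on the path-recording oracle of Ma and Huang [MH25]. The closest query lower bound is that of Tang and Wright [TW25], who show that forward queries give no quadratic speedup for normalized trace estimation in high dimension. We need lower bounds above the $\varepsilon^{-2}$ scale that they establish.

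### 1.3 Technical overview

**Differentiation.** Substituting $t=s^2$ turns damped exponentials into Gaussians, which are nearly band-limited. This gives a differentiation rule with nodes $t_j\asymp j^2/L$ and weights satisfying $\sum_j|w_j|=O(L)$ and $\sum_j|w_j|t_j=O(1)$. The rule, and a variant that avoids short times, yields all our upper bounds.

**Hiding the derivative.** The hard instances encode a coefficient as an average over the spectrum of a unitary. A spectral perturbation of size $\varepsilon^{0.9}$ can shift this coefficient by $\varepsilon$ while changing the averaged evolution by only $O(\varepsilon/L)$, at every time. A Haar-random eigenbasis stops the learner from examining individual eigenvalues.

**Quantum memory.** A coherent learner can store, interfere, and reuse outputs, so the averaged channel no longer describes what it sees. We replace the random eigenbasis by a Fock space that records these outputs. A potential on that space bounds the distinguishing power they can release in later calls. The lower bound then reduces to three operator inequalities on $\ell^2$.

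### 1.4 Discussion

Chen and Yu observe that quantum memory cannot change the polynomial scaling of the problem. Theorems 1 and 2 show that, for one Hamiltonian coefficient, memory and control save exactly a factor of $L$ in the number of calls. For full learning by coherent protocols, the overhead in $N$ lies between $L$ and $L^3$, and its value remains open.

We do not give an explicit bound on $n_0$. Our lower bounds make no claim about local or sparse generators.

## 2 Background

### 2.1 Notation

Write $\mathrm{Ad}_W(\rho)=W\rho W^\dagger$. Norms of operators are operator norms. For superoperators we use $\|\mathcal N\|=\|\mathcal N\|_{1\to1}=\|\mathcal N^\dagger\|_{\infty\to\infty}$, so channels have norm one.

After rescaling time, we take $\Lambda=1$ in upper bounds and $\Lambda=12$ in lower bounds. In both cases we put $L=\log(1/\varepsilon)$, which affects only constants. Clifford conjugation shows that the choice of label in single-coefficient learning does not matter.

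### 2.2 Process matrices and probes

Expand a superoperator as $\mathcal N(\rho)=\sum_{a,b}\chi_{ab}(\mathcal N)P_a\rho P_b$. Then $|\chi_{ab}(\mathcal N)|\le\|\mathcal N\|$, and $\chi(\mathcal N)$ is a density matrix when $\mathcal N$ is a channel. The coefficients of a Lindbladian are [CY26]

$$h_a=\operatorname{Im}\chi_{0a}(\mathcal L),\qquad\gamma_{ab}=\chi_{ab}(\mathcal L).$$

We abbreviate $\chi_{ab}(t)=\chi_{ab}(e^{t\mathcal L})$.

**Fact 4 ([CY26, Sections 3.3, 4.1 and 4.2]).** *Each of the following takes one ancilla-free experiment of duration $t$.*

1. *Sample the $x$-part, or alternatively the $z$-part, of a label $a=(z,x)$ drawn with probability $\chi_{aa}(t)$.*
2. *Obtain estimators $X_{ab}$, simultaneously for all $a,b$, with mean $\chi_{ab}(t)$ and $\mathbb E|X_{ab}|^2=O(1)$.*

### 2.3 Two inequalities

**Fact 5 (Turán–Nazarov inequality [Naz93]).** *Every trigonometric polynomial $R$ of degree less than $J$ satisfies $\int_0^{2\pi}|R|^2\le C^J\int_2^3|R|^2$.*

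**Fact 6.** *Let $F$ be a real function on a finite product of copies of $U(d)$ that is $1$-Lipschitz for the $\ell_2$-sum of Hilbert–Schmidt metrics. Every probability measure $\nu$ satisfies*

$$|\mathbb E_\nu F-\mathbb E_{\rm Haar}F|\le C\sqrt{\mathrm{KL}(\nu\,\|\,\mathrm{Haar})/d}.$$

Fact 6 follows from the subgaussian concentration of Haar measure on such products [MM13] and the variational formula for relative entropy.

## 3 Learning with an optimal differentiation rule

### 3.1 The rule

Let $q=\lceil AL\rceil$ for a sufficiently large absolute constant $A$, and let $t_j=j^2/q$. For $0\le\tau\le L$, put $J=\max\{1,\lceil\sqrt{\tau q}\rceil\}$. Then $t_j\ge\tau$ whenever $j\ge J$.

**Lemma 7.** *There are real weights $w_J,\dots,w_q$ with $|w_j|t_j\le C^Jj^{-4}$ such that, whenever $\|\mathcal L\|\le1$,*

$$\Big\|\mathcal L-\sum_{j=J}^qw_j(e^{t_j\mathcal L}-\mathrm{id})\Big\|\le\varepsilon/2 .$$

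*Proof.* Fix a smooth, even, $2\pi$-periodic function $\phi\ge0$ that vanishes on $[-1,1]$ and is at least one on $[2,3]$. On trigonometric polynomials of degree less than $J$, consider multiplication by $\phi$ followed by projection back to this space. By Fact 5, this positive operator has an inverse of norm at most $C^J$.

Let $R$ be the preimage of the constant $1$. It is real and even by uniqueness. The function

$$m(\theta)=1-\phi(\theta)R(\theta)=\sum_{j\ge J}c_j\cos j\theta$$

equals one on $[-1,1]$. Four integrations by parts give $|c_j|\le C^Jj^{-4}$, after enlarging $C$ independently of $A$. Set $w_j=c_je^{-3t_j}/t_j$.

If $|\alpha-3|\le2$, then $\operatorname{Re}\alpha\ge1$ and $\operatorname{Re}(1/\alpha)\ge1/5$. The Fourier transform of a Gaussian gives

$$\sum_{j\ge J}c_je^{-\alpha t_j}-1=\int_{\mathbb R}\frac{e^{-\xi^2/(4\alpha)}}{\sqrt{4\pi\alpha}}\big(m(\xi/\sqrt q)-1\big)\,d\xi=O(C^Je^{-q/20}).$$

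The terms with $j>q$ contribute $O(C^Je^{-q})$. Moreover,

$$w_j(e^{t_jz}-1)=z\int_0^1c_je^{-(3-uz)t_j}\,du .$$

Hence the entire function $z-\sum_{j=J}^qw_j(e^{t_jz}-1)$ is $O(C^Je^{-q/20})$ on $|z|\le2$. Cauchy's estimates for its Taylor coefficients give the same bound, up to a factor of two, when $\mathcal L$ replaces $z$. Since $J\le\sqrt{A+1}\,L+1$, a large $A$ makes this at most $\varepsilon/2$. ∎

### 3.2 The memoryless algorithm

**Proposition 8.** *Let $\Gamma=2qC^J$. Ancilla-free memoryless protocols with durations at least $\tau$ solve single-coefficient learning with $N=O(\Gamma^2/\varepsilon^2)$ and full learning with $N=O(\Gamma^2L/\varepsilon^2)$. In both cases the bound on $T$ is smaller by a factor $\Theta(L)$.*

*Proof.* Lemma 7 gives $\sum_j|w_j|\le\Gamma$ and $\sum_j|w_j|t_j\le\Gamma/q$. In each round, choose duration $t_j$ with probability $p_j=|w_j|/\Gamma$, and do nothing with the remaining probability. The expected duration of a round is at most $1/q$.

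*Coefficients.* Use Fact 4(2), and record $\Gamma\operatorname{sgn}(w_j)X_{ab}$, or zero in an idle round. For $(a,b)\ne(0,0)$, this variable has mean within $\varepsilon/2$ of $\chi_{ab}(\mathcal L)$ and second moment $O(\Gamma^2)$. Median of means therefore estimates any $K$ specified entries to error $\varepsilon$, with probability $0.9$, in $O(\Gamma^2\varepsilon^{-2}\log 2K)$ rounds.

*Support.* Put $\mu(a)=\sum_jp_j\chi_{aa}(t_j)$ and $\alpha=(\varepsilon/2\Gamma)^2$. If $(a,b)\ne(0,0)$ and $|\chi_{ab}(\mathcal L)|\ge\varepsilon$, then Cauchy–Schwarz and positivity give

$$\alpha\le\sum_jp_j|\chi_{ab}(t_j)|^2\le\min\{\mu(a),\mu(b)\}.$$

Each marginal of $\mu$ has at most $1/\alpha$ points of mass at least $\alpha$. Using Fact 4(1), we find all of them with probability $0.9$ in $O(\alpha^{-1}\log\alpha^{-1})=O(\Gamma^2L/\varepsilon^2)$ rounds.

Combine the observed $x$-parts and $z$-parts in all ways, and add the identity label. Pairs of these labels form $\varepsilon^{-O(1)}$ candidates, including every coefficient of magnitude at least $\varepsilon$. Estimate the candidates and report zero elsewhere.

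Finally, if $R$ rounds are planned, abort before the total duration exceeds $100R/q$. This happens with probability at most $0.01$. ∎

Taking $\tau=0$ gives the upper bounds of Theorem 1. In general, full learning takes $N=\varepsilon^{-2}L^3e^{O(1+\sqrt{\tau L})}$ calls, which gives the upper bound of Theorem 3.

### 3.3 The coherent algorithm

**Proposition 9.** *A coherent protocol estimates $h_a$ with $N=O(L/\varepsilon^2)$ and $T=O(1/\varepsilon^2)$.*

*Proof.* Let $|\Phi\rangle$ be maximally entangled between the system and $n$ ancillas, and put $|\Phi_\pm\rangle=(I\pm P_a)|\Phi\rangle/\sqrt2$. Start in $|\Phi\rangle$. After each call, test whether the state lies in the span of $|\Phi_\pm\rangle$.

Only the Paulis $I$ and $P_a$ have nonzero compressions to this span. A call followed by a passed test therefore multiplies the unnormalized entry $\langle\Phi_+|\rho|\Phi_-\rangle$ by

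$$z(t)=\chi_{00}(t)-\chi_{aa}(t)+\chi_{a0}(t)-\chi_{0a}(t).$$

Here $\operatorname{Im}z(t)=-2\operatorname{Im}\chi_{0a}(t)$ and $|z(t)-1|\le4t$. After $m$ calls, measure logical $X$ or $Y$, and report zero if any test failed. Two such runs give a bounded unbiased estimator of $z(t)^m$.

Use Lemma 7 with $J=1$. At node $t_j$, take $m_j=\lceil1/(40t_j)\rceil$ and average $R_j=\lceil R/j^2\rceil$ estimators. If $m_j=1$, this estimates $z(t_j)$ directly. If $m_j\ge2$, then $m_j|z(t_j)-1|\le1/5$. Thus $z(t_j)^{m_j}$ lies in the disc $|Z-1|\le1/2$, and its principal $m_j$th root is $z(t_j)$. Project the average onto this disc and take the root, which is $(2/m_j)$-Lipschitz there.

In both cases the resulting estimate $\hat z_j$ has root-mean-square error $O(t_j/\sqrt{R_j})$. By the triangle inequality in $L^2$, the estimate $-\frac12\sum_jw_j\operatorname{Im}\hat z_j$ differs from $\sum_jw_j\operatorname{Im}\chi_{0a}(t_j)$ by

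$$O\Big(\sum_j|w_j|t_j\,j/\sqrt R\Big)=O(1/\sqrt R)$$

in root mean square. So $R=C/\varepsilon^2$ suffices. The costs are $2\sum_jR_jm_j=O(Rq)$ calls and $2\sum_jR_jm_jt_j=O(R+q^2)$ time. ∎

## 4 Lower bounds for memoryless protocols

### 4.1 A family with a hidden eigenbasis

In this section $q=L/40$ and $\eta=5\varepsilon$. Set $u_0=0$ and

$$u_j=(-1)^{j+1}\frac{j!\,(4q)^j}{2q\,(2j)!}\qquad(j\ge1).$$

Then $u_1=1$ and $\sum_j|u_j|\le e^{4q}=\varepsilon^{-1/10}$. Write $\mathbb E_j$ for expectation over a Poisson variable $j$ of mean $t$. The cosine series gives

$$0\le\mathbb E_ju_j=e^{-t}\,\frac{\sin^2\sqrt{qt}}{q}\le\min\{t,1/q\}.\tag{1}$$

Assume $n\ge12\log_2(1/\varepsilon)$. Split the system into $r=\lceil\log_2(1/\varepsilon)\rceil$ visible qubits and a hidden register of dimension $d=2^{n-r}$. The probability measure

$$\tfrac34\delta_0+\Big(\tfrac14+2\eta\sum_ju_j\sin j\theta\Big)\frac{d\theta}{2\pi}$$

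on $[0,2\pi)$ integrates $e^{ij\theta}$ to $\frac34+i\eta u_j$ for $j\ge1$. Let $\Theta$ be the diagonal unitary whose eigenphases are its quantiles at levels $(k-\frac12)/d$, for $k=1,\dots,d$. Write $\operatorname{tr}\Theta^j/d=\alpha_j+i\beta_j$.

Three quarters of these eigenphases vanish, and their distribution function is within $1/d$ of that of the measure. Hence

$$\alpha_j\ge\tfrac12,\qquad\big|\alpha_j+i\beta_j-\tfrac34-i\eta u_j\big|\le2\pi j/d\qquad(j\ge1).\tag{2}$$

Let $\Delta$ dephase the visible qubits in the computational basis. For $a\in\mathbb F_2^r\setminus\{0\}$ and independent Haar unitaries $U=(U_y)_{y\in\mathbb F_2^r}$, define

$$W=\sum_y|y\rangle\langle y|\otimes U_y\Theta^{(-1)^{a\cdot y}}U_y^\dagger,\qquad\mathcal L_{a,U}=\mathrm{Ad}_W+\Delta-2\,\mathrm{id}.$$

This is a Lindbladian of strength at most four. For $b\ne0$, its Hamiltonian coefficient at the visible Pauli $Z^b$ is $-\alpha_1\beta_1\mathbf 1[b=a]$. By (2), $\alpha_1\beta_1>2\varepsilon$.

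Since $\mathrm{Ad}_W$ and $\Delta$ commute,

$$e^{t\mathcal L_{a,U}}=\mathbb E_j\,\mathrm{Ad}_{W^j}\circ\big(e^{-t}\mathrm{id}+(1-e^{-t})\Delta\big).\tag{3}$$

Let $\mathcal E_{a,t}$ be the average of this channel over $U$.

### 4.2 Averaging the eigenbasis

The same $U$ is used in every experiment. The next lemma lets us resample it each time.

**Lemma 10.** *Fix $a$ and a memoryless protocol, and let $K=\min\{N,2T\}$. Its transcript distributions under a random $\mathcal L_{a,U}$ and under the channels $\mathcal E_{a,t}$ have total variation distance $O(\sqrt{nK^3/d})$.*

*Proof.* Pad the protocol to $N$ experiments using zero durations. By (3), an experiment applies the identity with probability $e^{-2t}$. Otherwise it is *active* and applies a mixture of the channels $\mathrm{Ad}_{W^j}$ and $\mathrm{Ad}_{W^j}\Delta$, with weights independent of $U$. Add the activity indicators to the transcript. The probabilities $p_i=1-e^{-2t_i}$ satisfy $\sum_ip_i\le K$ on every run.

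Let $H_i$ be the relative entropy of the posterior of $U$ after $i$ experiments with respect to Haar measure. By convexity, $(H_i)$ is a submartingale. An active experiment reveals at most $2n$ bits about $U$, by the Holevo bound and the fact that its ancilla marginal is independent of $U$ given the history. Thus $\mathbb EH_N\le2nK$, and

$$\mathbb E\sum_ip_iH_{i-1}\le\mathbb E\sum_ip_iH_N\le2nK^2.$$

Changing $U$ to $U'$ changes $W^j$ by at most $2\max_y\|U_y-U'_y\|$, for every $j$. So the probability of any event in an active experiment is $2$-Lipschitz in $U$. By Fact 6, the two conditional distributions of the $i$th outcome are within $O(p_i\sqrt{H_{i-1}/d})$ in total variation. Sum these distances in expectation and apply Cauchy–Schwarz. ∎

**Lemma 11.** *There are channels $\mathcal E_{0,t}$, independent of $a$, such that the outcome distributions $p_a,p_0$ of any one experiment on $\mathcal E_{a,t},\mathcal E_{0,t}$ satisfy*

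$$\mathrm{KL}(p_a\|p_0)=O\big(\varepsilon^2\min\{L^{-2},\,t/L\}\big).$$

*Proof.* Let $\mathcal P$ apply a uniformly random nonidentity Pauli to the hidden register. Then

$$\mathbb E_U\,\mathrm{Ad}_{W^j}=\mathrm{Ad}_{\alpha_j+i\beta_jZ^a}+(1-\alpha_j^2-\beta_j^2)\,\Delta\mathcal P.$$

On a visible block $(y,y')$ with $y\ne y'$, this follows from the independence of $U_y$ and $U_{y'}$. On a diagonal block it is the usual formula for a Haar-twirled channel. Substituting into (3),

$$\mathcal E_{a,t}=c_0\,\mathrm{id}+ic_1[Z^a,\cdot\,]+c_2\,\mathrm{Ad}_{Z^a}+c_3\,\Delta+c_4\,\Delta\mathcal P.$$

The coefficients do not depend on $a$, and they satisfy

$$c_0\ge\tfrac14e^{-t},\quad c_1=e^{-t}\mathbb E_j\alpha_j\beta_j,\quad c_2=e^{-t}\mathbb E_j\beta_j^2,\quad c_3\ge\tfrac14(1-e^{-t}),\quad c_4\ge0.$$

Define $\mathcal E_{0,t}=c_0\,\mathrm{id}+(c_2+c_3)\Delta+c_4\Delta\mathcal P$.

By data processing, we may assume a pure input $\psi$ and rank-one measurement effects $|\varphi\rangle\langle\varphi|$. For each outcome put $x_b=\langle\varphi|Z^b|\psi\rangle$ and $s=2^{-r}\sum_b|x_b|^2$. Then

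$$p_0\ge c_0|x_0|^2+c_3s,\qquad p_a-p_0=-2c_1\operatorname{Im}(x_a\bar x_0)+c_2(|x_a|^2-s).$$

Both $|x_a|^2$ and $s$ sum to one over the outcomes, and $|x_a|^2\le2^rs$. Therefore

$$\mathrm{KL}(p_a\|p_0)\le\sum\frac{(p_a-p_0)^2}{p_0}\le\frac{8c_1^2}{c_0}+\frac{2^{r+1}c_2^2}{c_3}.$$

Equations (1) and (2) give $|c_1|\le e^{-t}(\eta\min\{t,1/q\}+4\pi t/d)$. Also $|\beta_j|=O(\varepsilon^{0.9}j)$, so $c_2=O(\varepsilon^{1.8}e^{-t}(t+t^2))$. The divergence is thus

$$O\big(\varepsilon^2\min\{t,1/q\}^2+\varepsilon^{2.6}\min\{t,1\}\big),$$

which implies the claim. ∎

### 4.3 Experiment count and total evolution time

*Proof of the lower bounds in Theorem 1.* We may assume $\min\{N,2T\}\le\varepsilon^{-3}$, since otherwise both bounds hold. The error in Lemma 10 is then $o(1)$ as $\varepsilon\to0$.

Let $\mathbb P_a$ be the transcript distribution under the channels $\mathcal E_{a,t}$. The chain rule and Lemma 11 give

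$$\mathrm{KL}(\mathbb P_a\|\mathbb P_0)=O\big(\varepsilon^2\min\{N/L^2,\,T/L\}\big).\tag{4}$$

A full learner identifies $a$ with probability at least $0.6$ under each $\mathbb P_a$. By Fano's inequality, the left side of (4) is $\Omega(\log(2^r-1))=\Omega(L)$ for some $a$.

A learner of the coefficient at $Z^a$ distinguishes $\mathbb P_a$ from $\mathbb P_{a'}$, for any other nonzero $a'$, with success probability at least $0.6$. By Pinsker's inequality, one of their divergences from $\mathbb P_0$ is $\Omega(1)$. Substituting into (4) proves all four bounds. ∎

## 5 Lower bounds for coherent protocols

### 5.1 A pair of ensembles

Let $S|j\rangle=|j+1\rangle$ be the shift on $\ell^2(\{0,1,\dots\})$, and let $Q=I-|0\rangle\langle0|$. In this section $\eta=4\varepsilon$. Fix a real vector $v$ with $v_0=1$ and $\|v\|\le\varepsilon^{-1/10}$, to be chosen later. Define

$$W_\pm=S\sqrt{I-\eta^2|v\rangle\langle v|}\pm i\eta|0\rangle\langle v|,\qquad A_{\pm,t}=e^{t(W_\pm-2)},\qquad A_t=e^{t(S-2)}.$$

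Since $S^\dagger|0\rangle=0$, both $W_\pm$ are isometries, and $W_+^\dagger W_-=I-2\eta^2|v\rangle\langle v|$. The three semigroups have norm at most $e^{-t}$. Duhamel's formula gives

$$\|A_{\pm,t}-A_t\|\le2\eta\|v\|\,te^{-t}.\tag{5}$$

By Herglotz's theorem, there are probability measures $\mu_\pm$ on the unit circle with $\langle0|W_\pm^{\dagger j}W_\pm^k|0\rangle=\int\bar z^jz^k\,d\mu_\pm$. For $d=2^{n-1}$, choose diagonal unitaries $\Theta_\pm\in U(d)$ whose spectral distributions converge to $\mu_\pm$ as $d\to\infty$. For a Haar unitary $U$, put $\widetilde A_{\pm,t}=Ue^{t(\Theta_\pm-2)}U^\dagger$. Then

$$\operatorname{tr}(\widetilde A_{\pm,s}^\dagger\widetilde A_{\pm,t})/d\longrightarrow\langle0|A_{\pm,s}^\dagger A_{\pm,t}|0\rangle\qquad(s,t\ge0).\tag{6}$$

The system consists of a flag qubit and $\mathbb C^d$. Let $|\bot\rangle=|1\rangle|0\rangle$, and let $\mathcal R(\rho)=\operatorname{tr}(\rho)|\bot\rangle\langle\bot|$ be the reset channel. Define

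$$K=|0\rangle\langle0|\otimes(U\Theta_\pm U^\dagger-2),\qquad\mathcal L_{\pm,U}(\rho)=(\mathrm{id}-\mathcal R)(K\rho+\rho K^\dagger).$$

This Lindbladian has strength at most $12$. Its jump operators $|\bot\rangle\langle0,x|\sqrt{-K-K^\dagger}$ are traceless, so its Hamiltonian is $\frac i2(K-K^\dagger)$ up to a scalar. The coefficient of $Z$ on the flag is $-\operatorname{Im}\operatorname{tr}\Theta_\pm/(2d)$, which tends to $\mp2\varepsilon$. For large $n$, estimating it therefore determines the sign.

Since $K|\bot\rangle=0$, the evolution is

$$e^{t\mathcal L_{\pm,U}}=\mathrm{Ad}_{\mathsf A}+\mathcal R-\mathcal R\,\mathrm{Ad}_{\mathsf A},\qquad\mathsf A=|0\rangle\langle0|\otimes\widetilde A_{\pm,t}+|1\rangle\langle1|\otimes I.\tag{7}$$

### 5.2 An overlap bound with a potential

Both remaining lower bounds follow from the next lemma. In it, $E_t$ is the overlap lost in a call, $M_t$ is a positive approximation to $E_t$, and $D$ is a potential that pays for the loss.

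**Lemma 12.** *Let $\beta>0$, and let $D\succeq0$ be a compact operator on $\ell^2$ with $D|0\rangle=0$. Suppose that for every allowed duration $t$ there are bounded operators $E_t$ and $M_t\succeq0$ such that*

1. $\|A_{+,t}x+A_{-,t}y\|^2\le\|x+y\|^2-2\operatorname{Re}\langle x|E_t|y\rangle$ *for all $x,y$;*
2. $\|E_t-M_t\|\le\beta$*;*
3. $A_{\pm,t}^\dagger DA_{\pm,t}+M_t\preceq D+\beta I$ *for both signs.*

*Then, for all sufficiently large $n$, every coherent protocol that determines the sign with probability $2/3$ makes at least $1/(100\beta)$ calls.*

We first build a model of the random eigenbasis in which the potential can be tracked.

**The Fock model.** Fix an integer $r$. Take bosonic modes $a_{jxy}$, for $1\le j\le r$ and $1\le x,y\le d$, with vacuum $|\mathrm{vac}\rangle$. On the tensor product of $\mathbb C^d$ with their Fock space, define

$$\ell_j=\frac1{\sqrt d}\sum_{x,y}|y\rangle\langle x|\otimes a_{jxy}^\dagger,\qquad\ell_0=I,\qquad P=I-\sum_{j=1}^r\ell_j\ell_j^\dagger.$$

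For a matrix $Y=(Y_{ij})_{0\le i,j\le r}$, put

$$\widehat Y=\sum_{i,j=0}^rY_{ij}\,\ell_iP\ell_j^\dagger.$$

Write $X\approx X'$ if, for every fixed $s$, the norm of $X-X'$ on states with at most $s$ bosons tends to zero as $d\to\infty$.

**Lemma 13.**

1. *We have $\widehat Y^\dagger=\widehat{Y^\dagger}$, $\widehat Y\widehat{Y'}\approx\widehat{YY'}$, and $\langle\mathrm{vac}|\widehat Y|\mathrm{vac}\rangle=Y_{00}I$.*
2. *If $\widehat Y$ and $\widehat{Y'}$ act on different copies of $\mathbb C^d$ and the same Fock space, then $[\widehat Y,\widehat{Y'}]\approx0$.*
3. *For a matrix $D\succeq0$ with $D|0\rangle=0$, the operator $\mathsf D=\sum_{i,j\ge1}\sum_{x,y}D_{ij}a_{ixy}^\dagger a_{jxy}$ is positive semidefinite, and $[\mathsf D,\widehat Y]=\widehat{[D,Y]}$.*

*Proof.* For $i,j\ge1$, the commutation relations give

$$\ell_i^\dagger\ell_j=\delta_{ij}I+\frac1d\sum_{x,x',y}|x\rangle\langle x'|\otimes a_{jx'y}^\dagger a_{ixy}.$$

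On $s$ bosons, the last sum consists of $s$ contractions. Each swaps the register with the $x$-index of one boson and changes that boson's type from $i$ to $j$. Hence $\ell_i^\dagger\ell_j\approx\delta_{ij}I$, and $\ell_j,\ell_j^\dagger$ are uniformly bounded at bounded boson number. It follows that $P\ell_i^\dagger\ell_jP\approx\delta_{ij}P$ for all $i,j\ge0$. This proves the product rule in part 1, and the other two identities are immediate.

On different registers, creation operators commute and $[\ell_i^\dagger,\ell_j]=\delta_{ij}\mathrm{SWAP}/d$. This proves part 2.

Part 3 follows from $[\mathsf D,\ell_j]=\sum_iD_{ij}\ell_i$, which also implies $[\mathsf D,P]=0$. ∎

By part 1, applied to square roots, the map $Y\mapsto\widehat Y$ preserves positivity and norm bounds up to $o(1)$ at bounded boson number.

A *network* with $m$ slots is a linear functional on $(\mathbb C^{d\times d})^{\otimes m}$ of the form

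$$\mathsf N(Y_1\otimes\dots\otimes Y_m)=\langle\xi|R_m(Y_m\otimes I)R_{m-1}\cdots(Y_1\otimes I)R_0|\xi\rangle.$$

Here $\xi$ is a unit vector, and the $R_k$ are contractions on $\mathbb C^d$ tensored with an arbitrary workspace. For a nonempty set $B\subseteq\{1,\dots,m\}$, let $Y_B$ be the product of the $Y_k$ with $k\in B$, with larger indices on the left.

**Lemma 14 (Networks see only ordered moments).** *Fix $m$. There are finitely many polynomials $F_\pi$ in variables $(x_B)$, and for each network there are numbers $|b_\pi|\le1$, such that*

$$\mathsf N(\mathsf T)=\sum_\pi b_\pi F_\pi(x)+o(1)\qquad(d\to\infty),$$

*uniformly over networks, in both of the following cases.*

- **(a)** *$\mathsf T=\mathbb E_U\bigotimes_kUY_kU^\dagger$, where the normalized traces of all words in the $d\times d$ matrices $Y_k$ converge, and $x_B=\lim\operatorname{tr}(Y_B)/d$.*
- **(b)** *$\mathsf T=\langle\mathrm{vac}|\widehat Y_m\cdots\widehat Y_1|\mathrm{vac}\rangle$, where the $Y_k$ are fixed matrices, $\widehat Y_k$ acts on the $k$th copy of $\mathbb C^d$, and $x_B=\langle0|Y_B|0\rangle$.*

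*Proof.* Let $\mathsf P_\pi$ move tensor factor $k$ to position $\pi(k)$. Let $|\pi|$ be $m$ minus the number of cycles of $\pi$.

*Step 1. Expansion in permutations.* In each case there are numbers $\kappa(c)$, indexed by cycles, such that

$$\mathsf T=\sum_{\pi\in S_m}d^{-|\pi|}\Big(\prod_{c\text{ a cycle of }\pi}\kappa(c)+o(1)\Big)\mathsf P_\pi.\tag{8}$$

The same numbers give the corresponding expansion for any subset of the slots.

In case (a), the coefficient of $\mathsf P_\pi$ is $\sum_\sigma\mathrm{Wg}(\pi\sigma^{-1})\operatorname{tr}(\mathsf P_\sigma^{-1}\bigotimes_kY_k)$. The Weingarten function satisfies $\mathrm{Wg}(\alpha)=d^{-m-|\alpha|}(\mathrm{Moeb}(\alpha)+o(1))$, where $\mathrm{Moeb}$ is multiplicative over cycles [CS06]. The trace is $d^{m-|\sigma|}$ times a product of normalized traces. The leading terms are therefore those with $|\pi\sigma^{-1}|+|\sigma|=|\pi|$. This equality holds exactly when $\sigma$ preserves every cycle of $\pi$ and the equality holds on each cycle. So the leading coefficient factorizes.

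In case (b), expand each $\widehat Y_k$ into monomials and apply Wick's formula. The only nonzero contraction has an annihilator to the left of a creator, and it equals

$$\langle\mathrm{vac}|(\ell_i^\dagger)_{xy}(\ell_j)_{y'x'}|\mathrm{vac}\rangle=\delta_{ij}\delta_{xx'}\delta_{yy'}/d.$$

As in the genus expansion for Gaussian matrices [NS06], each pairing defines an oriented ribbon graph. It has one vertex per slot, with a marked corner for that slot's open indices. Edges contribute $1/d$, unmarked faces contribute $d$, and marked faces form the cycles of a permutation $\pi$.

Consider a component of genus $g$ with $V$ vertices, $E$ edges, $f_0$ unmarked faces, and $f_1\ge1$ marked faces. Euler's formula gives

$$f_0-E=-(V-f_1)-2(f_1-1)-2g.$$

The numbers $V-f_1$ sum to $|\pi|$ over the components. Thus a pairing contributes at order at most $d^{-|\pi|}$, with equality exactly when each component is planar and carries one cycle. Such pairings are chosen independently on the cycles of $\pi$, which proves (8).

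*Step 2. Only descending cycles survive.* In $\mathsf N(\mathsf P_\pi)$, the wire entering slot $k$ leaves from slot $\pi(k)$. If $\pi(k)\ge k$, the wire can be stored in an extra register, at no cost in norm. If $\pi(k)<k$, it can be implemented by creating $\sum_x|x,x\rangle$ at slot $\pi(k)$ and contracting with $\sum_x\langle x,x|$ at slot $k$, at a cost of $d$. Hence

$$|\mathsf N(\mathsf P_\pi)|\le d^{\#\{k:\pi(k)<k\}}\le d^{|\pi|}.$$

Call a cycle *descending* if every element except its least is mapped to a smaller one. The numbers $b_\pi=d^{-|\pi|}\mathsf N(\mathsf P_\pi)$ satisfy $|b_\pi|\le1$. They satisfy $|b_\pi|\le1/d$ unless all cycles of $\pi$ are descending.

*Step 3. Moments determine these cycles.* Each set $B$ carries exactly one descending cycle $c_B$. Apply (8), for the slots in $B$, to the network $\operatorname{tr}(Y_B)/d$. Its value tends to $x_B$, using Lemma 13(1) in case (b). For this network each $b_\pi$ is a nonpositive power of $d$, and $b_{c_B}=1$.

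Thus $x_B$ equals $\kappa(c_B)$ plus a universal polynomial in the $\kappa(c_{B'})$ with $B'\subsetneq B$. By induction, $\kappa(c_B)$ is the same polynomial in $x$ in both cases. Take $F_\pi=\prod_c\kappa(c)$ for permutations whose cycles are all descending. ∎

*Proof of Lemma 12.* Fix $N<1/(100\beta)$, and pad the protocol to exactly $N$ calls. All estimates below are uniform over protocols.

*Step 1. Finite approximations.* The map $t\mapsto\widetilde A_{\pm,t}$ is $3$-Lipschitz, and $\|\widetilde A_{\pm,t}\|\le e^{-t}$. By (7), we can round durations to a finite set of allowed values, independent of $d$, while changing each acceptance probability by at most $0.01$.

Compress $A_{\pm,t},E_t,M_t,D$ to the span of $|0\rangle,\dots,|r\rangle$, keeping their names. Conditions 1 and 2 persist. Since $D$ is compact, condition 3 holds with $2\beta$ in place of $\beta$ for large $r$. The $(0,0)$ entry of any fixed word in the compressed $A_{\pm,t}$ and their adjoints converges to its original value as $r\to\infty$.

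*Step 2. An ideal call.* Suppress $t$. Condition 1 says that a Hermitian form in $(x,y)$ is nonnegative. Write it as $\sum_k|\langle g_{+,k}|x\rangle+\langle g_{-,k}|y\rangle|^2$, and put $G_{\pm,k}=|0\rangle\langle g_{\pm,k}|$. Then

$$A_\pm^\dagger A_\pm+\sum_kG_{\pm,k}^\dagger G_{\pm,k}=I,\qquad A_+^\dagger A_-+\sum_kG_{+,k}^\dagger G_{-,k}=I-E,\qquad DG_{\pm,k}=0.\tag{9}$$

The ideal call $V_\pm$ acts on the system and on a hidden Fock space, which starts in the vacuum and is shared by all calls. Its Kraus operators are

$$\mathsf A'=|0\rangle\langle0|\otimes\widehat A_\pm+|1\rangle\langle1|\otimes I$$

and the *loss operators* $|0\rangle\langle0|\otimes\widehat G_{\pm,k}$ and $|0\rangle\langle0|\otimes(I-\widehat I)$. A fresh environment records the Kraus index. After a loss, the system is moved to the environment and replaced by $|\bot\rangle$.

Lemma 13 and (9) give

$$\begin{aligned}V_\pm^\dagger V_\pm&\approx I,\\ V_+^\dagger V_-&\approx I-|0\rangle\langle0|\otimes\widehat E,\\ V_\pm^\dagger\mathsf DV_\pm&\approx\mathsf D+|0\rangle\langle0|\otimes\big(\widehat{A_\pm^\dagger DA_\pm}-\widehat D\big).\end{aligned}\tag{10}$$

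*Step 3. Ideal calls reproduce real calls.* Purify the protocol and the resets, and expand each real call using (7). Sum over the durations and the flag projectors. This writes the acceptance probability as a signed sum of networks, whose number depends only on $N$ and the finite set of durations. In each network, factors $\widetilde A_{\pm,t}$ fill the right slots and their adjoints fill the left slots. So all ordered moments have the form (6).

Up to $o(1)$, the ideal acceptance probability is the same sum with $\widehat A_{\pm,t}$ in the slots. To see this, work backwards from the final observable. After a loss, the observable $O$ describing the rest of the protocol acts on the replacement system, the workspace, and the Fock space. By Lemma 13(2), it approximately commutes with $\mathsf A'$, the loss operators $\mathsf G$, and their adjoints, all of which act on the discarded system. Hence

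$$\sum_{\mathsf G}\mathsf G^\dagger O\,\mathsf G\approx(I-\mathsf A'^\dagger\mathsf A')O\approx O-\mathsf A'^\dagger O\,\mathsf A',$$

which reproduces the last two terms of (7).

Now apply Lemma 14 and (6). Choosing first $r$ and then $d$ large, the real and ideal acceptance probabilities differ by at most $0.01$ for each sign.

*Step 4. The potential pays for the overlap.* Purify the ideal protocol, storing each duration in a control register. Let $m_{\pm,k}$ be the expectation of $|0\rangle\langle0|\otimes\widehat M_t$, controlled on this register, just before call $k$.

By (10) and condition 3, that call raises $\langle\mathsf D\rangle$ by at most $2\beta-m_{\pm,k}+o(1)$. The potential starts at zero and stays nonnegative, so

$$\sum_km_{\pm,k}\le2N\beta+o(1).$$

By (10), condition 2, and Cauchy–Schwarz, call $k$ changes the overlap of the two purified states by at most $\beta+\frac12(m_{+,k}+m_{-,k})+o(1)$. The protocol's own operations preserve both the overlap and the potential. The final overlap therefore has modulus at least $1-3N\beta-o(1)\ge0.97-o(1)$.

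For large $d$, the two ideal acceptance probabilities differ by less than $0.25$. The real ones then differ by less than $0.29$, whereas determining the sign requires a difference of $1/3$. ∎

### 5.3 Unrestricted durations

*Proof of the lower bound in Theorem 2.* Let

$$g(x)=\Big(\frac{\sin\sqrt x}{\sqrt x}\Big)^4,\qquad q=L/160,\qquad v_j=q^jg^{(j)}(0).$$

The Taylor coefficients of $(\sin\sqrt x/\sqrt x)^m$ are bounded in modulus by those of $\cosh(m\sqrt x)$. Hence $|v_j|\le(16q)^j/j!$ and $\|v\|\le\varepsilon^{-1/10}$. Also $v_0=1$, and

$$k(u):=\langle v|A_u|0\rangle=e^{-2u}g(qu).$$

With $\omega(u)=2+qu$, define

$$\begin{aligned}E_t&=2\eta^2\int_0^tA_{+,u}^\dagger|v\rangle\langle v|A_{-,u}\,du,\\ M_t&=2\eta^2\int_0^tA_u^\dagger|v\rangle\langle v|A_u\,du,\\ D&=2\eta^2\int_0^\infty\omega(u)\,QA_u^\dagger|v\rangle\langle v|A_uQ\,du.\end{aligned}$$

The operator $D$ is compact, and $\|D\|=O(q\eta^2\|v\|^2)$.

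*Conditions 1 and 2.* For $x_u=A_{+,u}x$ and $y_u=A_{-,u}y$,

$$\frac d{du}\|x_u+y_u\|^2\le\|W_+x_u+W_-y_u\|^2-\|x_u+y_u\|^2=-4\eta^2\operatorname{Re}\big(\langle x_u|v\rangle\langle v|y_u\rangle\big).$$

Integrating gives condition 1. By (5), $\|E_t-M_t\|=O(\eta^3\|v\|^3)=O(\varepsilon^{2.7})$.

*Condition 3.* Write a unit vector as $\psi=a|0\rangle+\varphi$, with $\varphi=Q\psi$. Since $\langle0|A_t=e^{-2t}\langle0|$,

$$QA_t\psi=A_t\varphi+a(A_t-e^{-2t})|0\rangle.\tag{11}$$

Put $y(u)=\langle v|A_u|\varphi\rangle$ and

$$z(u)=k(u+t)-e^{-2t}k(u)=e^{-2(u+t)}\big(g(qu+qt)-g(qu)\big).$$

Both $(2+x)g(x)$ and $(2+x)g'(x)$ lie in $L^2(0,\infty)$. It follows that

$$\|k\|_{L^2}^2=O(1/q),\qquad\|\omega z\|_{L^2}^2=O\big(\min\{1,q^2t^2\}/q\big).$$

Since $\omega(u+t)=\omega(u)+qt$ and $\omega\ge2$, we have the pointwise bounds

$$\begin{aligned}\omega(u)|y(u+t)+az(u)|^2&\le\omega(u+t)|y(u+t)|^2+\Big(\omega(u)+\frac{\omega(u)^2}{qt}\Big)|z(u)|^2,\\ |y(u)+ak(u)|^2&\le\omega(u)|y(u)|^2+2|k(u)|^2.\end{aligned}$$

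Integrate the first over $(0,\infty)$ and the second over $(0,t)$, and add. The terms containing $y$ on the right combine to $\int_0^\infty\omega|y|^2$, and the other terms total $O(1/q)$. By (11), this says

$$A_t^\dagger DA_t+M_t\preceq D+O(\eta^2/q)I.$$

By (5), replacing $A_t$ with $A_{\pm,t}$ costs $O(q\varepsilon^{2.7})$. Lemma 12 applies with $\beta=O(\varepsilon^2/L)$ and gives $N=\Omega(L/\varepsilon^2)$. ∎

### 5.4 A minimum duration

*Proof of the lower bound in Theorem 3.* Rescaling changes $\tau$ by a constant factor, so let all durations be at least $\tau$. Put

$$p=\lfloor\sqrt{\tau L}/100\rfloor\ge1,\qquad b=20/\tau,\qquad\sigma=1-e^{-\tau/2}=\Omega(1/L),$$

and choose

$$F(u)=\frac{u^p}{p!}\Big(\frac{\sin\sqrt{bu}}{\sqrt{bu}}\Big)^{4p},\qquad v_j=F^{(p+j)}(0).$$

Then $v_0=1$ and $\langle v|A_u|0\rangle=e^{-2u}F^{(p)}(u)$. The coefficient bound from Section 5.3 and the inequality $(p+j)!/p!\le2^{p+j}j!$ give $|v_j|\le2^p(32p^2b)^j/j!$. Since $\tau\le L$,

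$$\|v\|\le2^pe^{640p^2/\tau}\le\varepsilon^{-1/10}.$$

*Step 1. The signal cancels within a call.* For $u\ge\tau$, let $R=\sqrt{u/b}\le u/2$. On the disc $|z-u|\le R$ we have $|\sqrt{bz}-\sqrt{bu}|\le1$, so $|\sin\sqrt{bz}|\le2$. Using $32/20^{3/2}<1/e$, we obtain

$$|F(z)|\le\frac1{p!}\Big(\frac{32}{b^2u}\Big)^p\le\frac{R^pe^{-p}}{p!}.$$

Cauchy's estimates give

$$|F^{(j)}(u)|\le e^{-p}\frac{R^{p-j}}{(p-j)!}\qquad(u\ge\tau,\ 0\le j\le p).\tag{12}$$

For all $u\ge0$ we also have $|F(u)|\le b^{-p}/p!\le20^{-p}e^\tau$.

Define $B_t=\int_0^tA_{t-u}|0\rangle\langle v|A_u\,du$. Since $F$ vanishes to order $p$ at zero, $p$ integrations by parts yield

$$B_\tau|0\rangle=e^{-2\tau}\Big(\sum_{j<p}F^{(j)}(\tau)S^{p-1-j}+S^p\int_0^\tau e^{(\tau-u)S}F(u)\,du\Big)|0\rangle.$$

The bounds above give $\|B_\tau|0\rangle\|\le2e^{-p}$.

*Step 2. A contracting seminorm.* Let

$$\nu(\psi)^2=\|B_\tau\psi\|^2+\int_\tau^\infty e^u|\langle v|A_u|\psi\rangle|^2\,du.$$

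Step 1 and (12) show that $\nu_0:=\nu(|0\rangle)\le3e^{-p}$.

By Cauchy–Schwarz, $\|B_\tau\psi\|^2\le\int_0^\tau|\langle v|A_u|\psi\rangle|^2du$, so $\nu(\psi)^2\le\int_0^\infty e^u|\langle v|A_u|\psi\rangle|^2du$. Let $t\ge\tau$. Applying this bound to $A_t\psi$, and separately splitting the integral defining $B_t$ at $\tau$, gives

$$\nu(A_t\psi)\le(1-\sigma)\nu(\psi),\qquad\|B_t\psi\|\le2\nu(\psi).$$

For a unit vector $\psi$, equation (11) now gives $\nu(QA_t\psi)\le(1-\sigma)\nu(Q\psi)+2\nu_0$. Also $\|B_t\psi\|^2\le8\nu(Q\psi)^2+8\nu_0^2$. Square the first bound, use convexity, and add $\sigma/8$ times the second:

$$\nu(QA_t\psi)^2+\frac\sigma8\|B_t\psi\|^2\le\nu(Q\psi)^2+\frac{5\nu_0^2}{\sigma}.\tag{13}$$

*Step 3. The three conditions.* Put $X_t=A_{-,t}-A_{+,t}$, and define

$$E_t=\frac{X_t^\dagger X_t}{2\sigma},\qquad M_t=\frac{2\eta^2}{\sigma}B_t^\dagger B_t,\qquad\langle\psi|D|\psi\rangle=\frac{16\eta^2}{\sigma^2}\nu(Q\psi)^2.$$

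The operator $D$ is compact, because it is built from norm-convergent integrals of rank-one operators. Its norm is $O(\eta^2\|v\|^2/\sigma^2)$.

For condition 1, write $s=x+y$ and $w=y-x$. Then

$$A_{+,t}x+A_{-,t}y=\tfrac12(A_{+,t}+A_{-,t})s+\tfrac12X_tw.$$

Since $\|A_{\pm,t}\|\le1-\sigma$, the squared norm of this vector is at most $(1-\sigma)\|s\|^2+\frac12\langle w|E_t|w\rangle$. The right side of condition 1 equals $\|s\|^2-\frac12\langle s|E_t|s\rangle+\frac12\langle w|E_t|w\rangle$. The condition follows because $\|E_t\|=O(\varepsilon^{1.8}/\sigma)\le2\sigma$.

Duhamel's formula and (5) give $X_t=-2i\eta B_t+O(\eta^2\|v\|^2)$. Hence $\|E_t-M_t\|=O(\varepsilon^{2.7}/\sigma)$. Finally, (13) and (5) give condition 3 with error

$$O\big(\varepsilon^2e^{-2p}/\sigma^3+\varepsilon^{2.7}/\sigma^2\big).$$

Since $p\le L/100$, we may take $\beta=O(\varepsilon^2L^3e^{-2p})$. Lemma 12 yields $N=\Omega(\varepsilon^{-2}L^{-3}e^{2p})$. For $\tau\ge C(\log L)^2/L$, this is $\varepsilon^{-2}\exp(\Omega(\sqrt{\tau L}))$. ∎

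## AI use disclosure

The results and text of this paper were produced by an AI system.

## References

- **[ACG+26]** I. Arad, Z. Chen, N. Guo, P. Rebentrost, Z. Yu. Near-optimal learning of local Lindbladians. arXiv:2606.20535.
- **[CS06]** B. Collins, P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Commun. Math. Phys.* 264, 2006.
- **[CY26]** Z. Chen, Z. Yu. Learning arbitrary Lindbladians from time evolution. arXiv:2607.28610.
- **[FI08]** A. Fujiwara, H. Imai. A fibre bundle over manifolds of quantum channels and its application to quantum statistics. *J. Phys. A* 41, 2008.
- **[IRG+26]** P. Ivashkov, N. Romanov, W. Gong, A. Gu, H.-Y. Hu, S. F. Yelin. Ansatz-free learning of Lindbladian dynamics in situ. arXiv:2603.05492.
- **[LNS99]** O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* 113, 1999.
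- **[LTW26]** L. Lewis, E. Tang, J. Wright. Learning the structure of open quantum systems. arXiv:2606.30358.
- **[MH25]** F. Ma, H.-Y. Huang. How to construct random unitaries. *STOC*, 2025.
- **[MM13]** E. Meckes, M. Meckes. Spectral measures of powers of random matrices. *Electron. Commun. Probab.* 18, 2013.
- **[Naz93]** F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* 5, 1993.
- **[NS06]** A. Nica, R. Speicher. *Lectures on the Combinatorics of Free Probability.* Cambridge University Press, 2006.
- **[RIG+26]** N. Romanov, P. Ivashkov, W. Gong, I. Kannan, A. Gu, H.-Y. Hu, S. F. Yelin. Learning arbitrary Lindbladians with quantum error correction. arXiv:2606.18188.
- **[SLO26]** M. Shin, J. Lee, C. Oh. Heisenberg-limited Hamiltonian learning without short-time control. arXiv:2604.27838.
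- **[SZYW26]** J. Song, Y. Zhang, X. Yuan, Y. Wu. Efficient Lindbladian learning from constant-time Pauli responses. arXiv:2607.25795.
- **[TW25]** E. Tang, J. Wright. Amplitude amplification and estimation require inverses. arXiv:2507.23787.
- **[ZG26]** T. Zhou, W. Gong. Optimal ansatz-free Hamiltonian learning in situ. arXiv:2606.19486.
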